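# FINITE STATE MULTI-ARMED BANDIT PROBLEMS: EXACT CONDITIONS FOR SENSITIVE OPTIMALITY AND SHARP TRUNCATION OF GITTINS INDICES

Claude

*Autonomous unpublished manuscript*

We characterize all $k$-discount optimal policies of a finite state multi-armed bandit problem through pairwise comparisons of Laurent coefficients of Gittins indices. Lexicographic maximization of the coefficients through order $k$ is sufficient, which is one order fewer than Katehakis and Rothblum require, and maximization through order $k-2$ is necessary. For sensitive-discount (Blackwell) optimality, their truncation order, which is exponential in the number of projects, is replaced by $n_1+n_2-3$, where $n_1\ge n_2\ge 2$ are the sizes of the two largest projects. Each of these orders is best possible.

## 1. Introduction

The Gittins indices of a finite state multi-armed bandit problem have Laurent expansions in the interest rate, starting at order $-1$. Call a policy *$k$-greedy* if it always activates a project whose coefficients of orders $-1,\dots,k$ are lexicographically largest. Katehakis and Rothblum [(1996), Theorems 4.2 and 4.3] proved that a stationary $k$-greedy policy is $(k-1)$-discount optimal. They deduced that $k=0$ suffices for average-reward optimality, $k=1$ for average-overtaking optimality and $k=|S|+1$ for sensitive-discount optimality, where $S$ is the product of the state spaces of the projects. They saved one order for holding policies, which are in general nonstationary and use continuation sets obtained from auxiliary decision problems. We know of no later sharpening of these conditions.

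In this paper we determine exactly what each criterion requires. For arbitrary policies, with no restriction on tie-breaking or on the chain structure of the projects, we prove that

$$k\text{-greedy}\ \Longrightarrow\ k\text{-discount optimal}\ \Longrightarrow\ (k-2)\text{-greedy},$$

and that neither implication can be improved by one order. We then close the gap between the two sides with a necessary and sufficient condition. It involves two projects at a time, and for priority policies it can be tested in polynomially many arithmetic operations. Under a separation assumption on the long-run reward rates, it shows that $k$-greedy policies are precisely the $(k+2)$-discount optimal ones.

For sensitive-discount optimality we find the least sufficient truncation order for every choice of project sizes $n_1\ge n_2\ge\cdots$. It is $n_1+n_2-3$ if $n_2\ge2$, and $\min\{n_1-2,1\}$ if $n_2=1$. For ten projects with ten states each, the order $10^{10}+1$ becomes $17$.

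Our starting point is the integral formula of Whittle (1980) for the optimal value. From it we obtain a bound on the cost of index errors that, unlike the bound of Glazebrook (1982) used by Katehakis and Rothblum, does not grow as the interest rate vanishes. Other performance bounds were obtained by Katehakis and Veinott (1987) and, through the conservation laws of Bertsimas and Niño-Mora (1996), by Glazebrook and Wilkinson (2000). Particular bandit models with small interest rates were treated by Kelly (1981) and Lai and Ying (1988).

Two further ideas come from general Markov decision chains. The first, due to Sladký (1974), describes sensitive optimality through actions that must never be taken and actions that must be taken rarely. Our contribution is to identify these actions from the data of the individual projects. The second is to count degrees of rational value functions. It has recently been refined by Allamigeon, Gaubert, Grand-Clément and Katz (2026), but their bounds depend on the total number of states, which here is exponential in the number of projects.

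Section 2 recalls the optimality criteria, and Section 3 contains the performance bound. The $k$-discount optimal policies are characterized in Section 4. Section 5 treats sensitive-discount optimality and shows that the sufficient conditions are sharp.

## 2. Sensitive criteria for Markov decision chains

Consider a Markov decision chain with finite state space $S$, finitely many actions, rewards $r_a(s)$ and transition matrices $P_a$. Policies may be randomized and history dependent. Let $W_\pi(s)$ be the expected discounted reward of policy $\pi$ from state $s$, and let $V(s)=\sup_\pi W_\pi(s)$. We suppress the dependence on the discount factor $\alpha\in(0,1)$, or equivalently on the interest rate $\rho=(1-\alpha)/\alpha$. Asymptotic statements refer to $\rho\downarrow0$ unless indicated otherwise.

A policy $\pi$ is *sensitive-discount optimal* if $W_\pi=V$ for all sufficiently small $\rho$. For $k\ge-1$ it is *$k$-discount optimal* [Veinott (1969)] if

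$$V(s)-W_\pi(s)=o(\rho^k)\qquad\text{for each }s\in S. \tag{2.1}$$

For stationary $\pi$, this says that the Laurent coefficients of $W_\pi$ and $V$ agree through order $k$.

Let $Z_T$ be the expected total reward of $\pi$ in periods $0,\dots,T$, minus that of a competing policy. Then $\pi$ is *average-reward optimal* if $\liminf_T Z_T/(T+1)\ge0$, and *average-overtaking optimal* if $\liminf_T (Z_0+\dots+Z_T)/(T+1)\ge0$, for every competitor and initial state. There is a stationary sensitive-discount optimal policy $\pi^*$ [Blackwell (1962)], and it is optimal in both of these senses [Veinott (1966), Denardo and Miller (1968)].

Define the *gap* $\Delta(s,a)=V(s)-r_a(s)-\alpha P_aV(s)\ge0$. If $s^t$ and $a^t$ are the state and action in period $t$, telescoping gives

$$V(s)-W_\pi(s)=\mathrm E^\pi_s\sum_{t\ge0}\alpha^t\Delta(s^t,a^t). \tag{2.2}$$

We shall use the theorem of Hardy and Littlewood that Abel and Cesàro convergence are equivalent for bounded sequences [Hardy (1949)]. The next lemma is known [Lippman (1969), Sladký (1974)]. We include a proof for the class of policies used here.

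**Lemma 2.1** (Equivalence of criteria). *A policy is average-reward optimal if and only if it is $(-1)$-discount optimal. It is average-overtaking optimal if and only if it is $0$-discount optimal.*

**Proof.** Take $\pi^*$ as the competitor. For small $\rho$,
$$0\ge W_\pi(s)-V(s)=(1-\alpha)\sum_T\alpha^TZ_T,$$
so the "only if" statements follow by Abel summation.

If $\pi$ is $(-1)$-discount optimal, the bounded sequence $Z_T-Z_{T-1}$ has Abel limit $0$. Hence $Z_T/(T+1)\to0$, and $\pi$ inherits average-reward optimality from $\pi^*$.

Let $\pi$ be $0$-discount optimal, and write $V=g/(1-\alpha)+h+O(\rho)$. By (2.2), $\Delta(s,a)\to0$ whenever $\pi$ takes action $a$ in state $s$ with positive probability. For such $s$ and $a$ it follows that $P_ag(s)=g(s)$ and $r_a(s)=g(s)+h(s)-P_ah(s)$. Thus the expected reward of $\pi$ in $T$ periods differs from $Tg$ by a bounded amount. The same holds for $\pi^*$, so $Z_T$ is bounded. Its Abel limit is $0$, hence so is its Cesàro limit, and $\pi$ inherits average-overtaking optimality from $\pi^*$. □

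## 3. Performance bounds for multi-armed bandit problems

A *multi-armed bandit problem* (MABP) has $N\ge2$ projects with disjoint finite state spaces $S_i$. We put $n_i=|S_i|$, number the projects so that $n_1\ge\dots\ge n_N$, and write $J=\bigcup_iS_i$ and $S=\prod_iS_i$. One project is activated in each period. If its state is $x$, it pays $r(x)$ and moves to $z$ with probability $p(x,z)$. The other projects do not move. We also say that the state $x$ is activated.

Let $Y_0,Y_1,\dots$ be the states of a project that is activated in every period. The *Gittins index* of Gittins and Jones (1974), normalized as a retirement payment, is

$$m(x)=\sup_{\tau\ge1}\frac{\mathrm E_x\sum_{t<\tau}\alpha^tr(Y_t)}{1-\mathrm E_x\alpha^\tau}, \tag{3.1}$$

where the stopping time $\tau$ may be infinite. For real $M$ put

$$\sigma(M)=\inf\{t\ge0:m(Y_t)\le M\},\qquad \tau(M)=\inf\{t\ge1:m(Y_t)\le M\},$$

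$$\phi(x,M)=\mathrm E_x\alpha^{\sigma(M)},\qquad \psi(x,M)=\mathrm E_x\alpha^{\tau(M)}=\alpha\sum_zp(x,z)\phi(z,M).$$

Thus $\phi(x,M)=\psi(x,M)$ if $M<m(x)$, and $\phi(x,M)=1$ otherwise.

We use two standard facts [Whittle (1980), Gittins (1989)]. First, $\tau(m(x))$ attains the supremum in (3.1). Second, $\sigma(M)$ attains

$$U(x,M)=\sup_{\sigma\ge0}\mathrm E_x\Big[\sum_{t<\sigma}\alpha^tr(Y_t)+\alpha^\sigma M\Big].$$

Consequently $U(x,\cdot)$ is convex with subgradient $\phi(x,\cdot)$, and $U(x,M)=M+\int_M^\infty[1-\phi(x,L)]\,dL$. The two facts also give $m(x)=r(x)+\alpha\sum_zp(x,z)U(z,m(x))$. Therefore

$$r(x)=(1-\alpha)m(x)-\int_{m(x)}^\infty[\alpha-\psi(x,M)]\,dM. \tag{3.2}$$

The following identity is implicit in Whittle's proof of the index theorem.

**Proposition 3.1** (Representation of the gap). *For $s\in S$ and each project $i$,*

$$\Delta(s,i)=\int_{m(s_i)}^\infty[1-\psi(s_i,M)]\Big[1-\prod_{j\ne i}\phi(s_j,M)\Big]dM. \tag{3.3}$$

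**Proof.** Fix $M_0\le\min_Jm$ and set
$$F(s)=M_0+\int_{M_0}^\infty\Big[1-\prod_j\phi(s_j,M)\Big]dM.$$
Let $x=s_i$ and $\Pi(M)=\prod_{j\ne i}\phi(s_j,M)$. If $s'$ is the state after project $i$ is activated, then

$$\begin{aligned}F(s)-\alpha\mathrm EF(s')&=(1-\alpha)M_0+\int_{M_0}^\infty\{1-\alpha-[\phi(x,M)-\psi(x,M)]\Pi(M)\}\,dM\\&=(1-\alpha)m(x)+\int_{m(x)}^\infty\{1-\alpha-[1-\psi(x,M)]\Pi(M)\}\,dM.\end{aligned}$$

Subtracting (3.2) shows that $F(s)-r(x)-\alpha\mathrm EF(s')$ equals the right side of (3.3). That expression is nonnegative, and it vanishes when $m(s_i)=\max_jm(s_j)$. So $F$ solves the optimality equation, and $F=V$. □

If a stationary policy always activates a state whose index is within $\varepsilon$ of the largest available, the bound of Glazebrook (1982) limits its loss to $\varepsilon/(1-\alpha)$. We show that the error in each state need be counted only once.

**Proposition 3.2** (A bound free of the discount factor). *Fix $\alpha$ and $\varepsilon:J\to[0,\infty)$. Suppose that $\pi$ activates project $i$ in state $s$ only if $m(s_i)\ge\max_jm(s_j)-\varepsilon(s_i)$. Then*

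$$V(s)-W_\pi(s)\le\sum_{x\in J}\varepsilon(x)\qquad\text{for each }s\in S. \tag{3.4}$$

**Proof.** The integrand in (3.3) vanishes for $M\ge\max_jm(s_j)$, and $\psi$ is nondecreasing in $M$. So each activation of $x$ has gap at most $\varepsilon(x)[1-\psi(x,m(x))]$.

Generate the trajectory $Y_0,Y_1,\dots$ of the project containing $x$ in advance. The state $Y_l$ is activated no earlier than period $l$. Hence the expected discounted number of activations of $x$ is at most
$$\mathrm E\sum_{l\ge0}\alpha^l1\{Y_l=x\}\le\frac1{1-\mathrm E_x\alpha^{T_x}}\le\frac1{1-\psi(x,m(x))},$$
where the return time $T_x$ to $x$ satisfies $T_x\ge\tau(m(x))$. Now apply (2.2). □

The constant in (3.4) is sharp. Let one project always pay $0$, and let each of the others pay $-1$ once and $0$ thereafter. The indices are $0$ and $-1$. Activating each costly state in turn loses $1+\alpha+\dots+\alpha^{N-2}$, which tends to $N-1=\sum_x\varepsilon(x)$.

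We also need a simple way to evaluate certain indices. Let $H(x)=\mathrm E_x\sum_{t\ge0}\alpha^tr(Y_t)$. Taking $\tau=\infty$ in (3.1) gives $m\ge H$. Since the numerator in (3.1) is $H(x)-\mathrm E_x[\alpha^\tau H(Y_\tau)]$,

$$m(x)=H(x)\quad\text{if }H(z)\ge H(x)\text{ for all }z\text{ accessible from }x. \tag{3.5}$$

## 4. $k$-discount optimal policies for MABP

The supremum in (3.1) is attained by one of finitely many exit times, and $(1-\alpha)|m(x)|\le\max_J|r|$. Hence, on an interval $0<\rho<\rho_0$, the indices are rational functions of $\rho$, their ordering is constant, and

$$m(x)=\sum_{n\ge-1}m^{(n)}(x)\rho^n,$$

as in Katehakis and Rothblum [(1996), Theorem 4.1]. From now on, inequalities between such functions are understood to hold for all small $\rho$.

Write $\operatorname{ord}f$ for the order of the first nonzero Laurent coefficient of $f$. Write $f>_kg$ if $f>g$ and $\operatorname{ord}(f-g)\le k$. For indices, this is strict lexicographic comparison of the coefficients through order $k$, and it never holds when $k\le-2$.

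A *pair* $(x,y)$ consists of states of two different projects. A policy *uses* the pair when it activates $x$ while another project is in state $y$. Let $q_t(x,y)$ be the probability that this happens in period $t$. The policy *avoids* the pair if $q_t(x,y)=0$ for all $t$ and all initial states. It uses the pair with *frequency zero* if $T^{-1}\sum_{t<T}q_t(x,y)\to0$ as $T\to\infty$, for all initial states. Thus a policy is $k$-greedy when it avoids every pair with $m(y)>_km(x)$.

The cost of using a pair depends on how high the two indices can remain forever. Define the *floors*

$$u(x)=\operatorname*{ess\,sup}\ \min_{t\ge0}m(Y_t),\qquad \hat u(x)=\operatorname*{ess\,sup}\ \min_{t\ge1}m(Y_t),\qquad\text{given }Y_0=x.$$

Almost every trajectory enters a recurrent class and then visits all of its states. Hence

$$u(x)=\max_{\Gamma,R}\ \min_{z\in\Gamma\cup R}m(z),\qquad \hat u(x)=\max_{z:\,p(x,z)>0}u(z),\qquad u(x)=m(x)\wedge\hat u(x). \tag{4.1}$$

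Here $R$ ranges over the recurrent classes of the project, and $\Gamma$ over the paths of positive probability from $x$ into $R$. In particular, each floor is itself the index of a state.

For a pair $(x,y)$, let $d(x,y)$ be the least integer $k$ for which at least one of the following holds:

$$\begin{aligned}&\text{(i)}&&m(y)>_{k-2}m(x);\\&\text{(ii)}&&u(y)>_{k-1}m(x);\\&\text{(iii)}&&m(y)>_{k-1}m(x)\ \text{ and }\ \hat u(x)>_{k-1}m(x);\\&\text{(iv)}&&u(y)>_km(x)\ \text{ and }\ \hat u(x)>_km(x).\end{aligned} \tag{4.2}$$

If $m(y)\le m(x)$ there is no such $k$, and we put $d(x,y)=\infty$ and $\rho^\infty=0$. If $m(y)>m(x)$, put $e(x,y)=\operatorname{ord}(m(y)-m(x))$. As $u\le m$, we have $e\le d\le e+2$.

**Theorem 4.1** (Exact order of the loss). *There are positive constants $c$, $C$ and $\rho_1$, depending only on the MABP, such that for every policy $\pi$, initial state $s$ and $0<\rho<\rho_1$,*

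$$cL\le V(s)-W_\pi(s)\le CL,\qquad\text{where }L=\sum_{(x,y)}\rho^{d(x,y)}\sum_{t\ge0}\alpha^tq_t(x,y). \tag{4.3}$$

**Proof.** Write $\asymp$ for two-sided bounds whose constants depend only on the MABP. Let $\tau$ be the first time $t\ge1$ at which a project is outside a fixed set of states. If $\mathrm P_x(\tau=\infty)>0$, then
$$\mathrm P_x(\tau=\infty)\le1-\mathrm E_x\alpha^\tau\le1.$$
Otherwise $\mathrm E_x\tau<\infty$, because the state space is finite, and
$$1-\alpha\le1-\mathrm E_x\alpha^\tau\le(1-\alpha)\mathrm E_x\tau.$$
There are finitely many sets, and $\mathrm P_x(\tau(M)=\infty)>0$ exactly when $M<\hat u(x)$. So, uniformly in $M$ and small $\rho$,
$$1-\psi(x,M)\asymp\rho+1\{M<\hat u(x)\}.$$
By the relation between $\phi$ and $\psi$ and the last identity in (4.1),
$$1-\phi(y,M)\asymp\rho\,1\{M<m(y)\}+1\{M<u(y)\}.$$

For numbers $\phi_j\in[0,1]$ we have $\max_j(1-\phi_j)\le1-\prod_j\phi_j\le\sum_j(1-\phi_j)$. Inserting these estimates in (3.3) and integrating gives $\Delta(s,i)\asymp\sum_{j\ne i}D(s_i,s_j)$, where

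$$\begin{aligned}D(x,y)={}&\rho^2[m(y)-m(x)]^++\rho[u(y)-m(x)]^+\\&+\rho[(m(y)\wedge\hat u(x))-m(x)]^++[(u(y)\wedge\hat u(x))-m(x)]^+.\end{aligned}$$

The four terms are nonnegative. They are nonzero and of order at most $k$ precisely under conditions (i)–(iv) of (4.2), respectively. Therefore $D(x,y)\asymp\rho^{d(x,y)}$, and (2.2) yields (4.3). □

This estimate identifies all optimal policies.

**Theorem 4.2** (Necessary and sufficient conditions for optimality). *Let $k\ge-1$. A policy is $k$-discount optimal if and only if*

(a) *it avoids every pair with $d(x,y)\le k$, and*

(b) *it uses with frequency zero every pair with $m(y)>_{k-1}m(x)$ or $u(y)>_km(x)$.*

*A policy is sensitive-discount optimal if and only if it avoids every pair with $m(y)>m(x)$.*

**Proof.** By (4.3), condition (2.1) holds exactly when every summand of $L$ is $o(\rho^k)$, for every initial state. If $d(x,y)\le k$, this means that all $q_t(x,y)$ vanish. If $d(x,y)=k+1$, it means that $q_t(x,y)$ has Abel limit $0$, or equivalently Cesàro limit $0$. If $d(x,y)\ge k+2$, it is automatic. Thus $k$-discount optimality is equivalent to (a) together with

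(b′) *every pair with $d(x,y)\le k+1$ is used with frequency zero.*

A state $x$ that is transient in its project is almost surely activated finitely often, so pairs $(x,y)$ have frequency zero under every policy. If $x$ is recurrent, then $\hat u(x)\le m(x)$, and (iii) and (iv) of (4.2) cannot hold. Hence (b′) and (b) are equivalent.

The last assertion follows from (4.3), since $d(x,y)<\infty$ exactly when $m(y)>m(x)$. □

Truncation of Laurent series commutes with lexicographic maxima and minima. By (4.1), the pairs named in (a) and (b) are therefore determined by the coefficients $m^{(-1)},\dots,m^{(k)}$ and the transition graphs of the projects. If only the coefficients are used, we obtain the following strengthening of Theorem 4.2 of Katehakis and Rothblum (1996).

**Theorem 4.3** (Greedy policies). *Let $k\ge-1$. Every $k$-greedy policy $\pi$ satisfies $V-W_\pi=O(\rho^{k+1})$ and is therefore $k$-discount optimal. Every $k$-discount optimal policy is $(k-2)$-greedy.*

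**Proof.** There is a constant $K$ such that $m(y)-m(x)\le K\rho^{k+1}$ for small $\rho$ whenever $m(y)>_km(x)$ fails. Apply Proposition 3.2 with $\varepsilon\equiv K\rho^{k+1}$. The second assertion follows from Theorem 4.2(a) and (i) of (4.2). □

The first assertion is shown to be sharp in Section 5. To see that the second is sharp, fix $k\ge0$. Take two deterministic projects that start at $x$ and $y$, pass through $k+1$ states, and are then absorbed in states that pay $-2$. Let their successive rewards before absorption be the coefficients of the polynomials $-1$ and $-1+\delta(1-\alpha)^k$, respectively, with $\delta>0$ small.

For $l\le k+1$ and $\alpha$ near $1$, the discounted average of the first $l$ rewards is close to $-1/l$. So $\tau=k+1$ attains (3.1) in both projects, and
$$m(y)-m(x)=\frac{\delta(1-\alpha)^k}{1-\alpha^{k+1}}.$$
Both $\hat u(x)$ and $u(y)$ lie below $m(x)$, so $e(x,y)=k-1$ and $d(x,y)=k+1$. Consider the stationary policy that activates $x$ in the state $(x,y)$ and a largest index elsewhere. It uses $(x,y)$ at most once. By (4.3) it is $k$-discount optimal, but it is not $(k-1)$-greedy.

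For priority policies, the frequencies in Theorem 4.2 can be eliminated. A *priority policy* is given by a strict ranking of $J$ and activates the highest ranked current state. Say that a set $B\subset S_i$ *blocks* a state $y\notin S_i$ if the lowest ranked state of $B$ is ranked above $y$ and above at least one state of each project other than $i$.

We shall use two elementary facts. A pair that is almost surely used finitely often has frequency zero. Also, under any policy, the following holds almost surely:

(P) *A project that is activated infinitely often eventually stays in one of its recurrent classes, and every state of that class is activated infinitely often.*

**Corollary 4.4** (A test for priority policies). *A priority policy is $k$-discount optimal if and only if $d(x,y)>k$ whenever $\{x\}$ blocks $y$, and $d(x,y)>k+1$ whenever $x$ belongs to a recurrent class that blocks $y$.*

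**Proof.** The pair $(x,y)$ is used in some state of $S$ exactly when $\{x\}$ blocks $y$. So the first condition is (a).

Suppose that a recurrent class $R\ni x$ blocks $y$. Start at $x$ and $y$, with the remaining projects in states ranked below $R$. The project of $x$ is then activated forever, and $(x,y)$ has positive frequency.

Conversely, suppose that $(x,y)$ is used infinitely often on a path satisfying (P). Two projects cannot both be activated infinitely often, since the lowest ranked state in the union of their recurrent classes would eventually never be activated. So all projects except that of $x$ come to rest, one of them at $y$. By (P), $x$ lies in a recurrent class whose states are all ranked above these resting states. This class blocks $y$. So the second condition is (b′). □

We next give conditions under which the necessary condition in Theorem 4.3 is also sufficient. The *gain* $\gamma(R)$ of a recurrent class $R$ is its stationary mean reward. Call the MABP *separated* if $m^{(-1)}(y)\ne\gamma(R)$ whenever $y$ and $R$ belong to different projects.

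**Theorem 4.5** (Separated problems). *In a separated MABP, for each $k\ge-1$, a policy is $(k+2)$-discount optimal if and only if it is $k$-greedy.*

**Proof.** We first show that, in any MABP, the coefficient of $\rho^{-1}$ in $u(x)$ is

$$u^{(-1)}(x)=\max\{\gamma(R):R\text{ accessible from }x\}. \tag{4.4}$$

Suppose that a path of probability $q>0$ leads from $z$ into $R$. Stop at the first deviation from this path, and never stop if it is completed. The ratio in (3.1) is then $[q\gamma(R)/\rho+O(1)]/[q+O(\rho)]$, so $m^{(-1)}(z)\ge\gamma(R)$. On the other hand, (3.5) shows that a minimizer $z$ of $H$ over $R$ has $m^{(-1)}(z)=\gamma(R)$. Thus $\min_Rm^{(-1)}=\gamma(R)$, and (4.4) follows from (4.1).

Necessity is contained in Theorem 4.3. For sufficiency, let $\pi$ be $k$-greedy, and let $(x,y)$ be a pair with $m(y)>m(x)$ that $\pi$ does not avoid. Then $e(x,y)\ge k+1\ge0$, so $m^{(-1)}(x)$ and $m^{(-1)}(y)$ have a common value $\lambda$. By separation, $\lambda$ is not a gain of either project. Since $u\le m$, (4.4) gives $u^{(-1)}(x)<\lambda$ and $u^{(-1)}(y)<\lambda$. Hence $u(y)<m(x)$ and $\hat u(x)=u(x)<m(x)$. Only (i) of (4.2) can hold, and so
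$$d(x,y)=e(x,y)+2\ge k+3.$$

By Theorem 4.2 it remains to show that $(x,y)$ has frequency zero. Suppose that it is used infinitely often on a path on which (P) holds and all choices are $k$-greedy. Then $x$ lies in a recurrent class $R$, and a state $z\in R$ with $m^{(-1)}(z)=\gamma(R)<\lambda$ is activated infinitely often. By greediness, the project of $y$ cannot rest at $y$ forever. So it too is activated infinitely often, and it ends in a recurrent class $R'$.

The late activations of $z$ force $\gamma(R)\ge\gamma(R')$. The late activations of a minimizer of $m^{(-1)}$ over $R'$ force the reverse inequality. Thus $m^{(-1)}(z)=\gamma(R')$, contradicting separation. □

## 5. Sensitive-discount optimal policies for MABP

We now determine how many coefficients two distinct indices can share. Put

$$\kappa=\begin{cases}n_1+n_2-3,&n_2\ge2,\\ \min\{n_1-2,\,1\},&n_2=1.\end{cases}$$

**Theorem 5.1** (Order of contact of Gittins indices). *Every pair with $m(y)>m(x)$ satisfies $e(x,y)\le\kappa$ and $d(x,y)\le n_1+n_2-2$.*

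**Proof.** For $x\in S_i$ let $B=B(x)=\{z\in S_i:m(z)>m(x)\}$. Since $\tau(m(x))$ attains (3.1),

$$(1-\alpha)m(x)=\frac{r(x)+\alpha p_{xB}(I-\alpha p_{BB})^{-1}r_B}{1+\alpha p_{xB}(I-\alpha p_{BB})^{-1}\mathbf 1}, \tag{5.1}$$

where subscripts denote submatrices. After multiplication by $\det(I-\alpha p_{BB})$, the numerator and denominator are polynomials in $\alpha$ of degree at most $|B|$. The ratio is bounded on $(0,1)$, so in lowest terms its denominator does not vanish at $1$.

It follows that $(1-\alpha)(m(y)-m(x))$ is a nonzero polynomial of degree at most $|B(x)|+|B(y)|$, divided by a polynomial that does not vanish at $1$. Hence

$$e(x,y)\le|B(x)|+|B(y)|-1\le n_1+n_2-3. \tag{5.2}$$

Let $y\in S_j$. If $|B(y)|\le n_j-2$, then (5.2) gives $d\le e+2\le n_1+n_2-2$. Otherwise $y$ has the least index in its project. Then $u(y)=m(y)$, and (ii) of (4.2) gives $d\le e+1\le n_1+n_2-2$.

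It remains to prove that $e\le1$ when $n_2=1$. One state of the pair then forms a project by itself. Subtracting a constant from all rewards leaves differences of indices unchanged, so we may assume that this state has index $0$. It therefore suffices to show, for any state $x$, that $m(x)=O(\rho^2)$ implies $m(x)=0$.

Let $\tau$ be the first time $t\ge1$ with $Y_t\notin B=B(x)$, and put $A(z)=\mathrm E_z\sum_{t<\tau}\alpha^tr(Y_t)$. Then $A(x)=m(x)(1-\mathrm E_x\alpha^\tau)=O(\rho^2)$. For $z\in B$,
$$A(z)+m(x)\mathrm E_z\alpha^\tau=U(z,m(x))\ge m(x),$$
so $A(z)\ge-|m(x)|$. Define
$$G(z)=\sum_{l\ge1}\alpha^l\,\mathrm P_x(Y_l=z,\ l<\tau)\le1/\rho,$$
and let $B'=\{z\in B:G(z)>0\}$. Writing $t=\sum_{l=1}^t1$ and using the Markov property, we get
$$\alpha\frac{dA(x)}{d\alpha}=\mathrm E_x\sum_{t<\tau}t\alpha^tr(Y_t)=\sum_{z\in B'}G(z)A(z).$$

The left side is $O(\rho)$, because $A(x)$ is rational. Each term on the right is at least $-|m(x)|/\rho$, which is $O(\rho)$. So each term is $O(\rho)$. Since $G(z)$ is positive and increasing in $\alpha$, we obtain $A(z)\to0$ for all $z\in B'$. For $z\in B'\cup\{x\}$,
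$$r(z)=A(z)-\alpha\sum_{z'\in B'}p(z,z')A(z'),$$
and letting $\rho\downarrow0$ gives $r(z)=0$. Thus $A(x)=0$, and so $m(x)=0$. □

The next construction attains these bounds. The difficulty is to make two rational functions agree to high order while ensuring that both are Gittins indices.

**Proposition 5.2** (Extremal projects).

(a) *For all $n_1\ge n_2\ge1$ with $n_1\ge2$, there are projects of these sizes and a pair with $e(x,y)=d(x,y)=\kappa$.*

(b) *For all $n_1\ge n_2\ge2$, there are projects of these sizes with strictly positive transition matrices and a pair with $e(x,y)=\kappa$ and $d(x,y)=\kappa+1$.*

**Proof.** (a) Let project 1 move deterministically through $x_0,\dots,x_{n_1-1}$. Its last state is absorbing and pays $0$. By the choice of the other rewards, $H(x_0)$ can be any polynomial in $\alpha$ of degree at most $n_1-2$.

If $n_2=1$, let the single state $y$ of project 2 pay $0$. Take $H(x_0)=-1$ if $n_1=2$, and $H(x_0)=-1+\alpha$ if $n_1\ge3$. By (3.5), $m(x_0)=H(x_0)$. Also $\hat u(x_0)=u(y)=m(y)=0$, so $(x_0,y)$ has $e=d=\kappa$.

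Now let $n_2\ge2$. Project 2 has states $y_0,\dots,y_{n_2-1}$, the last being absorbing with reward $0$. From every other state it either stays or moves to the next state. The probability of staying is $\theta\in(0,1)$ at $y_0$ and $1/2$ at $y_1,\dots,y_{n_2-2}$. With $\beta=\alpha/(2-\alpha)$,

$$(1-\theta\alpha)H(y_0)=r(y_0)+2(1-\theta)\sum_{l=1}^{n_2-2}r(y_l)\beta^l. \tag{5.3}$$

Since $1/(2-\alpha)=(1+\beta)/2$, partial fractions give
$$\frac{(1-\alpha)^\kappa}{(2-\alpha)^{n_2-2}}=Q(\alpha)-K(\beta),$$
where $Q$ is a polynomial of degree exactly $n_1-1$ and $K$ is a polynomial of degree at most $n_2-2$. Neither depends on $\theta$. For small $\theta$, put $c=1/Q(1/\theta)$ and choose the rewards so that
$$H(x_0)=\frac{cQ(\alpha)-1}{1-\theta\alpha},\qquad H(y_0)=\frac{cK(\beta)-1}{1-\theta\alpha}.$$
This is possible by (5.3), and because the first expression is a polynomial of degree $n_1-2$. Then

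$$H(x_0)-H(y_0)=\frac{c(1-\alpha)^\kappa}{(1-\theta\alpha)(2-\alpha)^{n_2-2}}, \tag{5.4}$$

which has order exactly $\kappa$.

As $\theta\to0$ we have $c\to0$. Hence $r(x_0)$ and $r(y_0)$ tend to $-1$, and all other rewards tend to $0$. The expected absorption times remain bounded. We can thus fix $\theta$ so that, for all $\alpha$, $H<-2/3$ at $x_0$ and $y_0$, while $H>-1/3$ at all other states. By (3.5), $m=H$ at $x_0$ and $y_0$, and all other indices exceed $-1/3$.

Name these two states $x$ and $y$ so that $m(y)>m(x)$. Then $e(x,y)=\kappa$ by (5.4). Moreover $\hat u(x)>m(y)=u(y)$, so (iv) of (4.2) gives $d(x,y)=\kappa$.

(b) We perturb the preceding example. For transition matrices $P=(P_1,P_2)$, let $\Lambda_P:\mathbb R^{n_1+n_2}\to\mathbb R^{\kappa+2}$ be the linear map that sends a reward vector to the coefficients of orders $-1,\dots,\kappa$ of $H(x_0)-H(y_0)$. We claim that $\Lambda_P$ is onto for the matrices of part (a).

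For arbitrary rewards, $(1-\alpha)H(x_0)$ is a polynomial of degree at most $n_1-1$. Likewise, $(1-\alpha)H(y_0)$ is a polynomial of degree at most $n_2-1$ divided by $(1-\theta\alpha)(2-\alpha)^{n_2-2}$. For rewards in the kernel of $\Lambda_P$, the difference of these functions has a zero of order at least $n_1+n_2-1$ at $\alpha=1$. Its numerator has degree at most $n_1+n_2-2$, so the two functions coincide.

One of them is a polynomial and the other is bounded as $\alpha\to\infty$, so both are constant. The expected reward is thus the same in all periods and in both projects. Since $x_l$ and $y_l$ first become reachable in period $l$, induction shows that all rewards are equal. The kernel therefore has dimension $1$, and the rank is $n_1+n_2-1=\kappa+2$, as claimed.

If $P_i$ has a single recurrent class, then $\det(I-\alpha P_i)$ has a simple zero at $\alpha=1$. By Cramer's rule, the Laurent coefficients of $(I-\alpha P_i)^{-1}$ are continuous on the set of such matrices. Let $r$ be the reward vector of part (a). Since $\Lambda_P$ is onto, there are strictly positive transition matrices $P'$ and rewards $r'$, arbitrarily close to $P$ and $r$, with $\Lambda_{P'}r'=\Lambda_Pr$. For these data, $H(x_0)-H(y_0)$ still has order $\kappa$.

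For $l\ge1$, the differences $H(x_l)-H(x_0)$ and $H(y_l)-H(y_0)$ have finite limits as $\rho\downarrow0$. These limits are continuous in the data, so they stay positive. Hence $m=H$ at $x_0$ and $y_0$, and these states still have the least indices in their projects. With $x$ and $y$ named as before, $e(x,y)=\kappa$ and $u(y)=m(y)$. Now, however, irreducibility gives $\hat u(x)=m(x)$. By (4.2), $d(x,y)=\kappa+1$. □

Combining these results gives the sharp form of Theorem 4.3 of Katehakis and Rothblum (1996).

**Theorem 5.3** (Sharp truncation orders).

(a) *A $k$-greedy policy is average-reward optimal if $k=-1$, average-overtaking optimal if $k=0$, and sensitive-discount optimal if $k=\kappa$.*

(b) *None of these orders can be lowered, even for priority policies. For $\kappa$ this holds for every $N\ge2$ and all sizes $n_1\ge\dots\ge n_N$. Moreover, for each $k\ge-1$, some MABP has a $k$-greedy priority policy that is not $(k+1)$-discount optimal.*

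(c) *Every $(n_1+n_2-2)$-discount optimal policy is sensitive-discount optimal. For all sizes with $n_2\ge2$, this order cannot be lowered within the class of all policies.*

**Proof.** The first two claims in (a) follow from Theorem 4.3 and Lemma 2.1. By Theorem 5.1, a $\kappa$-greedy policy avoids every pair with $m(y)>m(x)$. By Theorems 5.1 and 4.2(a), so does an $(n_1+n_2-2)$-discount optimal policy. The last assertion of Theorem 4.2 now gives the third claim in (a) and the first claim in (c).

In the counterexamples, projects $3,\dots,N$ pay a constant reward lower than all other rewards. Every policy is $(-2)$-greedy. So two projects with different constant rewards show that the order $-1$ cannot be lowered, and they also settle the case $n_1=1$.

For $n_1\ge2$, take the projects of Proposition 5.2(a). Rank $J$ lexicographically by the coefficients through order $\kappa-1$, breaking ties so that $x$ is above $y$. The resulting priority policy is $(\kappa-1)$-greedy and does not avoid $(x,y)$. As $d(x,y)=\kappa$, it is not $\kappa$-discount optimal. Since $\kappa$ takes every nonnegative integer value, this and Lemma 2.1 prove (b).

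Finally, take the projects of Proposition 5.2(b). Consider the policy that activates $x$ in period $0$ if the first two projects start in the states $x$ and $y$, and otherwise always activates a largest index. By (4.3), its loss is of exact order $\rho^{\kappa+1}$ from those initial states and is zero from all others. It is therefore $(n_1+n_2-3)$-discount optimal but not sensitive-discount optimal. □

The failure in the last claim of (b) cannot be repaired by better tie-breaking. Let each of two projects be a disjoint union of the two chains of Proposition 5.2(a), chosen so that $e(x,y)=d(x,y)=k+1$. Exchanging the names of $x$ and $y$ in both projects leaves the table of index coefficients through order $k$ unchanged. It reverses, however, the action that $(k+1)$-discount optimality requires in the state $(x,y)$. So no rule that sees only this table is $(k+1)$-discount optimal for both problems.

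None of the computations needed for our conditions involves the product space. The algorithm of Varaiya, Walrand and Buyukkoc (1985) ranks the states of a project by repeatedly maximizing (5.1) over $x\notin B$, where $B$ is the set of states already ranked. It can be run in the ordered field of rational functions, a device used for Markov decision chains by Hordijk, Dekker and Kallenberg (1985). The polynomials that occur are determinants of order at most $n_i$ and have degree less than $n_i$. The floors are then found from (4.1) by graph search. Thus the numbers $d(x,y)$, and with them the test of Corollary 4.4, require a number of arithmetic operations that is polynomial in $\sum_in_i$.
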